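# Limits of a single Golub–Kahan run for estimating the prior variance in Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected Newton method and related hybrid methods obtain the regularization parameter from one run of the generalized Golub–Kahan bidiagonalization, started at the data. We bound the accuracy with which *any* rule of this kind can estimate the prior variance. We assume exact arithmetic and a correctly specified Gaussian model with $m$ observations and effective dimension $d$. The bounds are worst-case over forward matrices with arbitrary singular vectors whose whitened spectrum is a modification of any given spectrum.

If the smallest singular values may be replaced by copies of the others, then no rule is consistent when $d=O(\sqrt m)$, however many steps it takes. When $d/\sqrt m\to\infty$, the locally optimal relative error is $\sqrt{2m}/d$, with a sharp constant attained by the $\chi^2$ principle. If singular values may only be set to zero, so that no gap between nonzero ones shrinks, then for large $m$ every $k$-step rule has error at least a constant times $\min\{k^{-1/2},\sqrt m/d\}$. This order is attained for summable power-law spectra, from the step at which the Tikhonov problem is solved up to $k\asymp d$. In one example, two runs of $O(\log m)$ steps reach an accuracy for which a single run needs $\Omega(\sqrt m)$ steps.

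## 1. Introduction

Deblurring, tomography and many other reconstruction tasks lead to the linear model
$$b=Ax+\epsilon,\qquad A\in\mathbb R^{m\times n},\qquad \epsilon\sim\mathcal N(0,M).$$
Under the prior $x\sim\mathcal N(0,\lambda N)$, the posterior mean $x_\lambda$ solves
$$\min_x\ \|Ax-b\|_{M^{-1}}^2+\lambda^{-1}\|x\|_{N^{-1}}^2. \tag{1.1}$$
The prior variance $\lambda$ is thus the reciprocal of the regularization parameter. It is usually unknown. It also sets the posterior variance in the directions that the data do not inform, so an error in $\lambda$ passes directly into the reported uncertainty.

For large problems, it is attractive to obtain $\lambda$ from the Krylov process that solves (1.1). The generalized Golub–Kahan bidiagonalization (gen-GKB) started at $b$ is used in this way by the hybrid method of Chung and Saibaba [5]; see [4] for a survey. Li's projected Newton method (PNT) [12], which extends [7], combines gen-GKB with the discrepancy principle. One motivation in [12] is that uncertainty quantification needs an accurate parameter. Other choices are the $\chi^2$ principle [14, 15] and projected marginal likelihoods [11, 13]. We ask how far the parameter returned by PNT can be improved if everything is changed except the underlying Krylov run.

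Let $s_1\ge\dots\ge s_m\ge0$ be the eigenvalues of $M^{-1/2}ANA^\top M^{-1/2}$, and put
$$f_i(\lambda)=\frac{\lambda s_i}{1+\lambda s_i},\qquad d(\lambda)=\sum_i f_i(\lambda),\qquad d_2(\lambda)=\sum_i f_i(\lambda)^2. \tag{1.2}$$
If $A$ is fully known, the Fisher information for $\log\lambda$ is $d_2/2$. The Cramér–Rao benchmark for the relative error is therefore $\sqrt{2/d_2}$. Randomized methods such as [9, 17] use additional probe vectors, and Stein, Chen and Anitescu [17] show that one probe gives estimating equations within a factor two of the optimal variance.

Less is known about what can be done without probes. The discrepancy principle is known to oversmooth [10], but this concerns one rule. The closest lower bound that we know is due to Blanchard, Hoffmann and Reiß [2]. They show that residual fluctuations of size $\sqrt m$ limit early stopping of the truncated SVD. Their obstruction comes from having to stop early, whereas our first bound holds even after the process has terminated. Matrix–vector lower bounds such as [3, 8] concern sampling, linear systems and traces, and allow arbitrary queries. We know of no earlier lower bound covering all parameter rules based on one run.

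Our contributions are as follows. All of them assume the Gaussian model above and exact arithmetic. The lower bounds are worst-case over singular vectors and over the stated modifications of an arbitrary spectrum.

- **Arbitrarily many steps.** Suppose that the smallest singular values may be replaced by copies of the others. If $d=O(\sqrt m)$, replacing $O(d)$ of them rules out consistency. If $d/\sqrt m\to\infty$, replacing a suitable $o(d)$ of them makes the local minimax error asymptotically that of a normal variable with standard deviation $\sqrt{2m}/d$. The $\chi^2$ principle attains this error (Theorem 3.1).
- **No repeated singular values needed.** Suppose instead that a fraction of the singular values may be set to zero. For large $m$, every $k$-step rule then has error at least $c\min\{k^{-1/2},\sqrt m/d\}$ (Theorem 4.1). The proof uses a total variation inequality for linear images of independent variables, whose constant does not depend on the number of variables (Lemma 4.3).
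- **Sharpness and separation.** For $s_j=mj^{-a}$ with $a>1$, the second bound has the correct order from the convergence of the solver up to $k=m^{1/a}$. For an equispaced spectrum, a second run reduces the required number of steps exponentially.

Section 2 defines the class of rules and analyzes two known estimators. Sections 3 and 4 prove the lower bounds. Section 5 gives the examples, and Section 6 concludes.

## 2. Parameter rules based on gen-GKB

### 2.1. The model and a reduction to moments

The following assumption holds throughout.

**Assumption 1.** The matrices $M$ and $N$ are known and positive definite. The vectors $x\sim\mathcal N(0,\lambda N)$ and $\epsilon\sim\mathcal N(0,M)$ are independent. Arithmetic is exact.

Put $\bar A=M^{-1/2}AN^{1/2}$, $\bar b=M^{-1/2}b$ and $K=\bar A\bar A^\top$, so that $\bar b\sim\mathcal N(0,I+\lambda K)$. By the *spectrum* of $A$ we mean the $m$ eigenvalues of $K$, with multiplicities. Singular values and singular vectors always refer to $\bar A$.

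The gen-GKB recurrence [5, 12] is
$$\beta_1u_1=b,\qquad \alpha_iv_i=NA^\top M^{-1}u_i-\beta_iv_{i-1},\qquad \beta_{i+1}u_{i+1}=Av_i-\alpha_iu_i,$$
with $v_0=0$, nonnegative coefficients, and $\|u_i\|_{M^{-1}}=\|v_i\|_{N^{-1}}=1$. It terminates when a coefficient vanishes, and we set all later outputs to zero. Let $B_k\in\mathbb R^{(k+1)\times k}$ have diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$.

**Definition 2.1.** A *$k$-step rule* is a measurable, possibly randomized, function $\hat\lambda\in[0,\infty]$ of $\{\alpha_i,\beta_i,u_i,v_i\}_{i\le k+1}$. We write $k=\infty$ for the complete run, which is the same as $k=m$. For a set $\mathcal S$ of spectra and a set $\Lambda\subset(0,\infty)$, define
$$\mathcal P_k(\varepsilon;\mathcal S,\Lambda)=\sup_{\hat\lambda}\ \inf_{A,\lambda}\ \mathbb P\big(|\log(\hat\lambda/\lambda)|<\varepsilon\big).$$
The infimum is over $\lambda\in\Lambda$ and over all $A$ with spectrum in $\mathcal S$. The *minimax error* is
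$$\mathcal E_k(\mathcal S,\Lambda)=\inf\{\varepsilon:\mathcal P_k(\varepsilon;\mathcal S,\Lambda)\ge3/4\}.$$

A rule may depend on $M,N,\mathcal S,\Lambda$ and may do unlimited computation. It has no access to $A$ beyond the run. The $k$-th multiplier of PNT is a $k$-step rule.

We fix a reference spectrum $s_1\ge\dots\ge s_m$ of some nonzero $m\times n$ matrix and a reference value $\bar\lambda>0$. From now on $d=d(\bar\lambda)$ and $d_2=d_2(\bar\lambda)$. For another spectrum $s'$, the quantities (1.2) carry a prime. Limits are taken as $m\to\infty$, and everything may depend on $m$ unless it is called fixed. The standard normal distribution function is $\Phi$, and $g_1,g_2,\dots$ are independent standard normal variables.

Let $V(t)=(1,t,\dots,t^{2k+1})^\top$. If $A$ has spectrum $s'$, its moment vector satisfies
$$Y:=(\bar b^\top K^j\bar b)_{j=0}^{2k+1}\ \overset{\rm law}{=}\ \sum_{i=1}^m(1+\lambda s_i')\,g_i^2\,V(s_i'). \tag{2.1}$$
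The next lemma combines two standard devices: random rotations, as in [3, 8], and testing between mixtures [18].

**Lemma 2.2.** *Let $\lambda_j=\bar\lambda e^{-2j\varepsilon}\in\Lambda$ for $0\le j\le J$. Let $\pi_j$ be finitely supported distributions on spectra with $\pi_j(\mathcal S)\ge1-\delta$. Let $P_j$ be the law of $Y$ when $\lambda=\lambda_j$ and $s'\sim\pi_j$. Then*
$$\mathcal P_k(\varepsilon;\mathcal S,\Lambda)\le\delta+\frac1{J+1}\Big(1+\sum_{j=1}^J{\rm TV}(P_{j-1},P_j)\Big).$$

*Proof.* By induction, $M^{-1/2}u_i=p_i(K)\bar b$ and $N^{-1/2}v_i=\bar A^\top q_i(K)\bar b$ for polynomials of degree less than $i$. The same induction shows that these polynomials, $\alpha_i$ and $\beta_i$ are functions of $Y$ for $i\le k+1$.

Take $\bar A=O_1\Sigma O_2^\top$, where $\Sigma$ is rectangular diagonal with spectrum $s'$ and $O_1,O_2$ are independent Haar orthogonal matrices. Then $\bar b=O_1\tilde b$ with $\tilde b$ independent of $O_1,O_2$. The whitened basis vectors are those of $(\Sigma,\tilde b)$, rotated by $O_1$ and $O_2$. Given $(\Sigma,\tilde b)$, they form independent uniform orthonormal frames whose sizes are determined by $Y$. Hence the conditional law of $\hat\lambda$ given $Y$ does not depend on $j$.

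Let $\phi_j(Y)$ be the conditional probability that $|\log(\hat\lambda/\lambda_j)|<\varepsilon$. These events are disjoint, so $\sum_j\phi_j\le1$. With densities $\varrho_j$ of $P_j$ relative to a common measure,
$$\sum_j\int\phi_j\varrho_j\le\int\max_j\varrho_j\le1+\sum_{j\ge1}\int(\varrho_j-\varrho_{j-1})_+ .$$
Each term on the left is at least the worst-case success probability of the rule minus $\delta$. ∎

**Lemma 2.3.** *The function $\Psi_m(t)={\rm TV}(\chi_m^2,e^t\chi_m^2)$ is nondecreasing and concave on $[0,\infty)$. Moreover,*
$$\Psi_m(t)\le t\sqrt{m/(4\pi)},\qquad \Psi_m\big(2z\sqrt{2/m}\big)\to2\Phi(z)-1\quad\text{for fixed }z>0.$$

*Proof.* The density of $\log\chi_m^2$ is log-concave. Thus $\Psi_m(t)$ is the largest mass that it gives to an interval of length $t$. This equals the integral of its decreasing rearrangement over $[0,t]$, which gives monotonicity and concavity. The maximum of the density is $(m/2)^{m/2}e^{-m/2}/\Gamma(m/2)$, which is at most $\sqrt{m/(4\pi)}$ by Stirling's inequality. Finally, the distribution function of $\sqrt{m/2}\,\log(\chi_m^2/m)$ converges uniformly to $\Phi$. ∎

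### 2.2. Two known estimators

The minimum value of (1.1) and its projected version are
$$Q_\lambda=\bar b^\top(I+\lambda K)^{-1}\bar b,\qquad Q^{(k)}_\lambda=\min_y\ \|B_ky-\beta_1e_1\|_2^2+\lambda^{-1}\|y\|_2^2.$$
Both are continuous and nonincreasing in $\lambda$. Put $\kappa=1+\bar\lambda s_1$ and
$$k_0=\min_{0\le j<m}\Big\{j+\Big\lceil\sqrt{1+\bar\lambda s_{j+1}}\,\log(m\kappa)\Big\rceil\Big\}.$$
Call a spectrum *subordinate* if its entries lie in $\{0,s_1,\dots,s_m\}$. For such a spectrum and $k\ge k_0$,
$$0\le Q^{(k)}_{\lambda'}-Q_{\lambda'}\le4(m\kappa)^{-2}\beta_1^2\qquad(0<\lambda'\le3\bar\lambda). \tag{2.2}$$
Indeed, the difference is the squared energy error of conjugate gradients for (1.1), and its initial value is at most $\beta_1^2$. Use $j$ linear factors to remove $s_1,\dots,s_j$ and a Chebyshev polynomial for $[0,s_{j+1}]$. This gives the factor $4\exp(-4(k-j)/\sqrt{1+\lambda's_{j+1}})$, which proves (2.2). If the true $\lambda$ is at most $\bar\lambda$, then $\mathbb E\beta_1^2\le m\kappa$, so the right side of (2.2) is $o_{\mathbb P}(1)$.

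The projected $\chi^2$ principle [14, 15] is the $k$-step rule
$$\hat\lambda^{(k)}_\chi=\inf\{\lambda'>0:Q^{(k)}_{\lambda'}\le m\}.$$

**Proposition 2.4.** *Let the spectrum $s'$ be subordinate, $\lambda\le\bar\lambda$ and $k\ge k_0$. If $d'(\lambda)/\sqrt m\to\infty$, then*
$$\frac{d'(\lambda)}{\sqrt{2m}}\,\log\frac{\hat\lambda_\chi^{(k)}}{\lambda}\ \Longrightarrow\ \mathcal N(0,1).$$

*Proof.* Fix $z\in\mathbb R$, and let $t=z\sqrt{2m}/d'(\lambda)$ and $\lambda'=\lambda e^t$. In an eigenbasis of $K$,
$$Q_{\lambda'}=\sum_ig_i^2-(1-e^{-t})\sum_if_i'(\lambda')g_i^2.$$
The last sum has mean $d'(\lambda')\sim d'(\lambda)$ and variance at most $2d'(\lambda')$. By (2.2),
$$\frac{Q^{(k)}_{\lambda'}-m}{\sqrt{2m}}=\frac{\sum_ig_i^2-m}{\sqrt{2m}}-z+o_{\mathbb P}(1).$$
Hence $\mathbb P(\hat\lambda^{(k)}_\chi\le\lambda')=\mathbb P(Q^{(k)}_{\lambda'}\le m)\to\Phi(z)$. ∎

**Remark 1.** The target $\lambda^*$ of PNT solves $\bar b^\top(I+\lambda^*K)^{-2}\bar b=\tau m$ with $\tau>1$. Since $(1+t)^2\ge1+2t$, we have $Q_{2\lambda^*}>m$, and so $\lambda^*\le\hat\lambda_\chi^{(\infty)}/2$. Under the hypotheses of Proposition 2.4, $\lambda^*$ is therefore at most $(\frac12+o_{\mathbb P}(1))\lambda$ whenever it exists. This is an instance of the oversmoothing described in [10].

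For comparison, we record what a second run achieves. The estimator is a version of [17, equation (2.4)] with a frozen weight.

**Proposition 2.5.** *Let $d_2\to\infty$ and $k\ge k_0$. From $k$ steps started at $b$ and $k$ steps started at an independent $\mathcal N(0,M)$ vector, one can compute $\hat\lambda$ with $\log(\hat\lambda/\lambda)=O_{\mathbb P}(d_2^{-1/2})$. This holds uniformly over $\lambda\in[\bar\lambda/2,\bar\lambda]$ and over subordinate spectra with $d_2'(\bar\lambda)\ge d_2/2$.*

*Proof.* Let $\tilde g$ be the whitened second vector and $F=I-(I+3\bar\lambda K)^{-1}$. On $[\bar\lambda/4,2\bar\lambda]$, consider the nonincreasing function
$$S(\lambda')=\bar b^\top F(I+\lambda'K)^{-1}\bar b-\tilde g^\top F\tilde g=\frac{3\bar\lambda\,(Q_{\lambda'}-Q_{3\bar\lambda})}{3\bar\lambda-\lambda'}-\tilde g^\top F\tilde g.$$
By (2.2), the two runs give a continuous approximation of $S$ with uniform error $o_{\mathbb P}(1)$. Let $\hat\lambda$ be its smallest root, or $\bar\lambda$ if it has none.

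The mean of $S(\lambda')$ is $(\lambda/\lambda'-1)\sum_if_i'(3\bar\lambda)f_i'(\lambda')$. The sum in this expression and the variance of $S(\lambda')$ are both of order $d_2'(\bar\lambda)$. Chebyshev's inequality at $\lambda'=\lambda\exp(\pm C/\sqrt{d_2'(\bar\lambda)})$ gives the claim. ∎

## 3. A sharp lower bound for arbitrarily many steps

We first state the theorem and the construction behind it. The proofs are in Section 3.2.

### 3.1. Statement and construction

Let $m\ge4$, and let $L\ge0$ be an integer with $2L\le\min\{n,m/2\}$. Remove from $s$ the last $2L$ of its first $\min\{m,n\}$ entries. Denote the remaining entries by $t_1,\dots,t_r$, where $r=m-2L\ge m/2$.

Let $\mathcal C_L$ be the set of spectra consisting of $t_1,\dots,t_r$ and $2L$ further copies of these numbers. All of them are subordinate and are realized by $m\times n$ matrices. They satisfy $|d'(\bar\lambda)-d|\le2L$.

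By the *local regime* we mean
$$d/\sqrt m\to\infty,\qquad \Lambda_\eta=[e^{-\eta}\bar\lambda,\bar\lambda],\qquad \eta\to0,\qquad \eta d/\sqrt m\to\infty. \tag{3.1}$$

**Theorem 3.1.**

*(a) For every $R>1$,*
$$\mathcal P_\infty\big(\tfrac12\log R;\ \mathcal C_L,\{\bar\lambda/R,\bar\lambda\}\big)\le\frac12+\frac{(R-1)d}2\Big(\frac1{\sqrt{\pi m}}+\frac1{L+1}\Big). \tag{3.2}$$

*(b) Assume (3.1), $L/\sqrt m\to\infty$, $L/d\to0$ and $k_0\le k\le\infty$. Then, for every fixed $z>0$,*
$$\mathcal P_k\big(z\sqrt{2m}/d;\ \mathcal C_L,\Lambda_\eta\big)\to2\Phi(z)-1.$$
*The rule $\hat\lambda_\chi^{(k)}$ attains this limit.*

If $d=O(\sqrt m)$, take $L=\lfloor d/4\rfloor$. For some fixed $R>1$, the right side of (3.2) then stays below $2/3$, so no rule is uniformly consistent. If $d=o(\sqrt m)$ and $d=o(n)$, we can take $L$ with $d/L\to0$. Then, for every fixed $R$, no rule asymptotically beats a coin toss in deciding between $\bar\lambda$ and $\bar\lambda/R$.

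The proof constructs a family on which the entire bidiagonal matrix carries almost no information about $\lambda$. For a spectrum in $\mathcal C_L$, group the terms of (2.1) as $Y=\sum_{i\le r}w_iV(t_i)$. If $t_i$ has $l_i$ extra copies, the weights are independent and
$$w_i\sim(1+\lambda t_i)\chi^2_{1+l_i},\qquad Q_\lambda=Q_\lambda(w):=\sum_i\frac{w_i}{1+\lambda t_i}.$$
Define an ideal law $\widetilde P_\lambda$ for the weights by
$$w=\frac{X}{Q_\lambda(\xi)}\,\xi,\qquad \xi_i=(1+\bar\lambda t_i)g_i^2,\qquad X\sim\chi_m^2\ \text{ independent of }\xi. \tag{3.3}$$
Scaling $w$ changes no gen-GKB coefficient except $\beta_1$. Under (3.3), the law of $B_k$ therefore does not depend on $\lambda$. The only remaining information is that $Q_\lambda\sim\chi_m^2$, which is what the $\chi^2$ principle uses. The next result shows that actual inverse problems reproduce this law.

**Proposition 3.2.** *For every $\lambda\in(0,\bar\lambda]$, there is a distribution $\pi_\lambda$ on $\mathcal C_L$ under which the law $P_\lambda$ of the weights satisfies*
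$${\rm TV}(P_\lambda,\widetilde P_\lambda)\le\frac{(\bar\lambda/\lambda-1)\,d}{L+1}.$$

**Lemma 3.3.** *For $0<\lambda\le\lambda'\le\bar\lambda$,*
$${\rm TV}(\widetilde P_\lambda,\widetilde P_{\lambda'})\le\Psi_m\Big(\frac dr\Big(\frac{\bar\lambda}\lambda-\frac{\bar\lambda}{\lambda'}\Big)\Big).$$

**Remark 2.** The obstruction also affects the reconstruction. The complete run determines both $x_{\bar\lambda}$ and $x_{\bar\lambda/R}$. Any vector $\hat x$ computed from the run thus defines a rule, by selecting the nearer of the two. In any fixed norm, the worst-case probability of $\|\hat x-x_\lambda\|<\frac12\|x_{\bar\lambda}-x_{\bar\lambda/R}\|$ is therefore at most the right side of (3.2).

### 3.2. Proofs

Write $Q=Q_{\bar\lambda}$. Each ratio $g_i^2/\sum_{j\le r}g_j^2$ has mean $1/r$. For $\lambda\le\lambda'\le\bar\lambda$, this gives
$$\mathbb E\,\frac{Q_\lambda(\xi)-Q_{\lambda'}(\xi)}{Q(\xi)}=\frac1r\sum_i\frac{1+\bar\lambda t_i}{1+\lambda't_i}\cdot\frac{(\lambda'-\lambda)t_i}{1+\lambda t_i}\le\frac dr\Big(\frac{\bar\lambda}\lambda-\frac{\bar\lambda}{\lambda'}\Big). \tag{3.4}$$
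Here we bounded the first fraction by $\bar\lambda/\lambda'$ and used $d(\lambda)\le d$.

**Proof of Proposition 3.2.** Use coordinates $w=\rho\omega$ with $\rho=Q(w)$, so that $dw\propto\rho^{r-1}d\rho\,d\omega$. Under (3.3), the density of $\omega$ is proportional to $\prod_i\omega_i^{-1/2}$, and $\rho=X/Q_\lambda(\omega)$. The density of $w$ is therefore
$$\tilde p(w)=C\,Q(w)^{-r/2}\,Q_\lambda(w)^{m/2}\,e^{-Q_\lambda(w)/2}\prod_iw_i^{-1/2}.$$
The linear form $D=Q_\lambda-Q$ has nonnegative coefficients, and
$$Q^{-r/2}Q_\lambda^{m/2}=Q^L(1+D/Q)^{m/2}.$$
Let $T(y)=\sum_{l=0}^L\binom{m/2}{l}y^l$ and
$$p(w)=C\,Q^L\,T(D/Q)\,e^{-Q_\lambda/2}\prod_iw_i^{-1/2}.$$

The function $Q^LT(D/Q)$ is a homogeneous polynomial of degree $L$ in $w$ with nonnegative coefficients. A monomial $\prod_iw_i^{j_i}$, with $\sum_ij_i=L$, contributes to $p$ a nonnegative multiple of
$$\prod_iw_i^{j_i-1/2}\exp\Big(-\frac{w_i}{2(1+\lambda t_i)}\Big).$$
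Up to normalization, this is the density of the weights when $t_i$ has $2j_i$ extra copies. That spectrum lies in $\mathcal C_L$. Hence $p/\int p$ is the density of the weights under some distribution $\pi_\lambda$ on $\mathcal C_L$.

It remains to bound the discarded mass. Put $H(y)=(1+y)^{m/2}-T(y)$ for $y\ge0$. Taylor's formula gives
$$H(y)=(L+1)\binom{m/2}{L+1}y^{L+1}\int_0^1(1-u)^L(1+uy)^{m/2-L-1}\,du.$$
Since $L+1\le m/2$, the function $H(y)/y^{L+1}$ is nonnegative and nondecreasing. Together with $T'\ge0$, this yields
$$(L+1)H(y)\le yH'(y)\le\tfrac m2\,y\,(1+y)^{m/2}.$$
Thus $p\le\tilde p$, and
$${\rm TV}(P_\lambda,\widetilde P_\lambda)\le\int(\tilde p-p)\le\frac m{2(L+1)}\,\mathbb E\frac{D(\xi)}{Q(\xi)}.$$
Now apply (3.4) with $\lambda'=\bar\lambda$, and use $m\le2r$. ∎

**Proof of Lemma 3.3.** Given $\xi$, the two laws differ by a rescaling of $X$. The logarithm of the scale factor is
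$$\log\frac{Q_\lambda(\xi)}{Q_{\lambda'}(\xi)}\le\frac{Q_\lambda(\xi)-Q_{\lambda'}(\xi)}{Q(\xi)}.$$
The claim follows from Lemma 2.3, Jensen's inequality and (3.4). ∎

**Proof of Theorem 3.1.** The vector $Y$ is a fixed function of $w$, so total variation bounds for $w$ also hold for $Y$.

For (a), Proposition 3.2 gives $P_{\bar\lambda}=\widetilde P_{\bar\lambda}$. Combining the proposition at $\bar\lambda/R$ with Lemmas 3.3 and 2.3 and $r\ge m/2$, we get
$${\rm TV}(P_{\bar\lambda/R},P_{\bar\lambda})\le\frac{(R-1)d}{L+1}+\frac{(R-1)d}{\sqrt{\pi m}}.$$
Apply Lemma 2.2 with $J=1$.

For (b), fix $J$, and put $\varepsilon=z\sqrt{2m}/d$ and $\lambda_j=\bar\lambda e^{-2j\varepsilon}$. For large $m$, these points lie in $\Lambda_\eta$. The errors in Proposition 3.2 are $O(\varepsilon d/L)=o(1)$. For neighboring points, the argument of $\Psi_m$ in Lemma 3.3 is $2z\sqrt{2/m}\,(1+o(1))$. Lemmas 2.2 and 2.3 give
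$$\limsup\mathcal P_k\le\frac1{J+1}+2\Phi(z)-1.$$
Now let $J\to\infty$.

Conversely, $d'(\lambda)/d\to1$ along every sequence of pairs in $\mathcal C_L\times\Lambda_\eta$. By Proposition 2.4, the success probability of $\hat\lambda_\chi^{(k)}$ tends to $2\Phi(z)-1$ along every such sequence, and hence uniformly. ∎

## 4. A lower bound without repeated singular values

The construction in Section 3 uses multiplicities, which a single Krylov sequence cannot resolve. We now show that a limitation persists for separated singular values.

For $0<\theta\le1/2$, let $\mathcal Z_\theta$ consist of the spectra obtained from $s$ by setting some entries to zero, with at most $\theta j$ of the first $j$ entries affected for every $j$. No multiplicity of a nonzero entry increases, and no gap between nonzero entries shrinks. These spectra are subordinate. Summation by parts gives
$$d'(\lambda)\ge(1-\theta)d(\lambda),\qquad d_2'(\lambda)\ge(1-\theta)d_2(\lambda). \tag{4.1}$$

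**Theorem 4.1.**

*(a) There are absolute constants $c,m_*>0$ such that, for all $m\ge m_*$, all $s$ and $\bar\lambda$, and all finite $k\ge1$,*
$$\mathcal E_k\big(\mathcal Z_{1/2},[\bar\lambda/2,\bar\lambda]\big)\ge c\,\min\Big\{\frac1{\sqrt k},\ \frac{\sqrt m}d\Big\}.$$

*(b) Assume (3.1) and $k=o(d^2/m)$. Then, for all fixed $\theta\in(0,1/2]$ and $z>0$,*
$$\limsup\ \mathcal P_k\big(z\sqrt{2m}/d;\ \mathcal Z_\theta,\Lambda_\eta\big)\le2\Phi(z)-1.$$
*If also $k\ge k_0$, the lower limit is at least $2\Phi((1-\theta)z)-1$.*

The idea is to compensate for an increase in $\lambda$ by deleting singular values at random, so that the mean of $Y$ changes only by a scalar factor. We must then show that the remaining change in its law is small. This takes four lemmas. In this section $C$ denotes an absolute constant.

The first lemma shows that a random sample of vectors represents almost all the others with small coefficients. Its one-index part is the exchange argument of Cohen et al. [6]. We also need a version for pairs.

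**Lemma 4.2.** *Let $a_1,\dots,a_\ell\in\mathbb R^p$, and let $S$ contain each index independently with probability $\nu\in(0,1)$. For $i\notin S$, let $c_i\in\mathbb R^S$ be the least-norm solution of $a_i=\sum_{j\in S}c_{ij}a_j$, if a solution exists. Let $F$ be the set of $i\notin S$ for which $c_i$ exists and $\|c_i\|_2\le1$. Let $E$ consist of the other indices outside $S$. Then*
$$\mathbb E\Big[|E|+\sum_{i,i'\in F}(c_i^\top c_{i'})^2\Big]\le\Big(\frac2\nu+\frac{16}{\nu^2}\Big)p.$$

*Proof.* For an index set $U$, let $\Pi^U$ be the orthogonal projector onto the row space of the matrix with columns $a_j$, $j\in U$. Then ${\rm tr}\,\Pi^U=\|\Pi^U\|_{\rm F}^2\le p$.

Suppose that we append to $S$ some indices whose coefficient vectors exist and form the columns of a matrix $G$. These columns lie in the old row space, by minimality. The new row space consists of the vectors $(y,G^\top y)$ with $y$ in the old one. The block of the new projector on the appended indices is therefore
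$$I-(I+G^\top G)^{-1}. \tag{4.2}$$

For one appended index, (4.2) equals $\|c_i\|^2/(1+\|c_i\|^2)$. If $c_i$ does not exist, the diagonal entry is $1$. Hence
$$\mathbf 1_{i\in E}+\mathbf 1_{i\in F}\|c_i\|^4\le2\,\Pi^{S\cup\{i\}}_{ii}.$$
For distinct $i,i'\in F$, the off-diagonal entry of (4.2) is $c_i^\top c_{i'}/\det(I+G^\top G)$, and the determinant is at most $4$. Hence
$$(c_i^\top c_{i'})^2\le16\big(\Pi^{S\cup\{i,i'\}}_{ii'}\big)^2.$$

Removing one index from a set multiplies its probability by $(1-\nu)/\nu\le1/\nu$. Consequently,
$$\mathbb E\sum_{i\notin S}\Pi_{ii}^{S\cup\{i\}}\le\frac{\mathbb E\,{\rm tr}\,\Pi^S}\nu,\qquad \mathbb E\sum_{\substack{i,i'\notin S\\ i\ne i'}}\big(\Pi_{ii'}^{S\cup\{i,i'\}}\big)^2\le\frac{\mathbb E\|\Pi^S\|_{\rm F}^2}{\nu^2}.$$
Summing the preceding bounds proves the lemma. ∎

The next inequality is the main tool. Ordinary data processing would give it with $\ell$ in place of $p$. The gain comes from the fact that the means of the variables do not change. The device of splitting off a smooth component and integrating by parts is known from limit theorems in total variation; see [1].

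**Lemma 4.3.** *Let $a_1,\dots,a_\ell\in\mathbb R^p$ be arbitrary, and let $0<\gamma\le1/2$. For $\rho\in[1/2,1-\gamma]^\ell$, put*
$$Z_\rho=\sum_{i=1}^\ell X_ia_i,\qquad X_i=\zeta_ig_i^2/\rho_i,$$
*where $\zeta_i\sim{\rm Bernoulli}(\rho_i)$ and all $\zeta_i,g_i$ are independent. There is an absolute constant $C_0$ such that, for any two such vectors $\rho,\rho'$,*
$${\rm TV}(Z_\rho,Z_{\rho'})\le C_0\sqrt{p/\gamma}\ \|\rho-\rho'\|_\infty.$$

*Proof.* **Step 1: Two formulas for one derivative.** For a scalar $\rho\in[1/2,1-\gamma]$, the law of $\zeta g^2/\rho$ is
$$\mu_\rho=(1-\rho)\delta_0+q_\rho(x)\,dx,\qquad q_\rho(x)=\rho^{3/2}(2\pi x)^{-1/2}e^{-\rho x/2}\quad(x>0).$$
It is continuously differentiable in $\rho$ in total variation. Let $\phi$ be smooth and bounded with bounded derivatives. Differentiating the density gives
$$\partial_\rho\int\phi\,d\mu_\rho=-\phi(0)+\int_0^\infty\phi(x)\Big(\frac3{2\rho}-\frac x2\Big)q_\rho(x)\,dx. \tag{4.3}$$
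Alternatively, differentiate $(1-\rho)\phi(0)+\rho\,\mathbb E\phi(y)$ with $y=g^2/\rho$. This gives
$$\partial_\rho\int\phi\,d\mu_\rho=\mathbb E[\phi(y)-\phi(0)-y\phi'(y)]=-\int_0^\infty\phi''(x)\,x\,\mathbb P(g^2>\rho x)\,dx. \tag{4.4}$$
The tail of $\chi_1^2$ is at most twice its density, so $x\,\mathbb P(g^2>\rho x)\le8x\,q_\rho(x)$.

**Step 2: A common smooth component.** Let $\psi(x)=\frac83\sin^4(\pi x)$ on $[0,1]$ and $\psi=0$ elsewhere. This is a $C^2$ probability density, and both $\int(\psi')^2/\psi$ and $\int(\psi'')^2/\psi$ are finite.

Put $\nu=1/100$. Since $q_\rho\ge0.08$ on $(0,1]$, we have $\nu\psi\le q_\rho/2$. Thus
$$\mu_\rho=\nu\,\psi\,dx+(1-\nu)W_\rho$$
for a probability measure $W_\rho$ with $(1-\nu)W_\rho\ge\mu_\rho/2$. By (4.3) and (4.4), there are functions $\sigma_{0,\rho}$ and $\sigma_{2,\rho}$ such that
$$\partial_\rho\int\phi\,dW_\rho=\int\phi\,\sigma_{0,\rho}\,dW_\rho=\int\phi''\sigma_{2,\rho}\,dW_\rho. \tag{4.5}$$
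They satisfy
$$\int\sigma_{0,\rho}\,dW_\rho=0,\qquad \int\sigma_{0,\rho}^2\,dW_\rho\le C/\gamma,\qquad \int\sigma_{2,\rho}^2\,dW_\rho\le C.$$
Indeed, the corresponding bounds relative to $\mu_\rho$ follow from Step 1, with the atom contributing $1/(1-\rho)\le1/\gamma$ to the first one. Passing to $W_\rho$ costs a factor of at most $2/(1-\nu)$.

**Step 3: Differentiation of the joint law.** Choose $S$ as in Lemma 4.2. Given $S$, draw independently $X_j\sim\psi$ for $j\in S$ and $X_i\sim W_{\rho_i}$ for $i\notin S$. This produces the correct joint law, and the law of $S$ does not depend on $\rho$.

Let $\Delta=\rho'-\rho$ and $h=\|\Delta\|_\infty$. Write $Z=Z_{\rho+u\Delta}$ for $0\le u\le1$. Fix $\phi\in C_c^\infty(\mathbb R^p)$ with $|\phi|\le1$. We use the first formula in (4.5) for $i\in E$ and the second for $i\in F$. Suppressing the parameter $\rho_i+u\Delta_i$, we obtain
$$\frac d{du}\mathbb E[\phi(Z)\mid S]=\mathbb E\Big[\phi(Z)\sum_{i\in E}\Delta_i\sigma_0(X_i)\,\Big|\,S\Big]+\mathbb E\Big[\sum_{i\in F}\Delta_i\sigma_2(X_i)\,a_i^\top\nabla^2\phi(Z)\,a_i\,\Big|\,S\Big]. \tag{4.6}$$
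The summands in the first term are independent and centered. That term is therefore at most $Ch\sqrt{|E|/\gamma}$ in absolute value.

For the second term, put $H=\sum_{i\in F}\Delta_i\sigma_2(X_i)c_ic_i^\top$. Given $S$, this matrix is independent of $(X_j)_{j\in S}$. Since $a_i=\sum_jc_{ij}a_j$, the sum in the second term equals $\sum_{j,l\in S}H_{jl}\,\partial_{X_j}\partial_{X_l}\phi(Z)$. Two integrations by parts turn its conditional expectation into $\mathbb E[\phi(Z)\Xi\mid S]$, where
$$\Xi=\sum_{j\ne l}H_{jl}\,\frac{\psi'}\psi(X_j)\,\frac{\psi'}\psi(X_l)+\sum_jH_{jj}\,\frac{\psi''}\psi(X_j).$$
Both $\psi'/\psi$ and $\psi''/\psi$ are centered under $\psi$. Given $S$ and $H$, the terms belonging to different unordered pairs or singletons are thus orthogonal. It follows that
$$\mathbb E[\Xi^2\mid S]\le C\,\mathbb E[\|H\|_{\rm F}^2\mid S]\le Ch^2\sum_{i,i'\in F}(c_i^\top c_{i'})^2.$$

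Average (4.6) over $S$, and apply Jensen's inequality and Lemma 4.2. This gives
$$\Big|\frac d{du}\mathbb E\phi(Z)\Big|\le Ch\sqrt{p/\gamma}.$$
Integrating over $u$ and taking the supremum over $\phi$ completes the proof. ∎

**Lemma 4.4.** *For integers $l\ge1$ and $l'\ge0$, with $\chi_0^2=0$, we have ${\rm TV}(\chi_l^2,\chi_{l'}^2)\le2|l-l'|/\sqrt l$.*

*Proof.* The case $l'=0$ is trivial. For real $u\ge1$, the Fisher information of $\chi_u^2$ with respect to $u$ is $\frac14\sum_{j\ge0}(j+u/2)^{-2}\le3/(2u)$. The total variation distance is at most half the integral of the square root of this information. It is therefore at most $\sqrt{3/2}\,|\sqrt l-\sqrt{l'}|$, which implies the claim. ∎

We now construct the distributions on spectra. Since the rule knows $m$, the number of eigenvalues must be exactly $m$.

**Lemma 4.5.** *Let $0<\gamma\le\theta/6$ and $m\ge1/\gamma$. For $\lambda\in[e^{-\gamma/8}\bar\lambda,\bar\lambda]$, there are distributions $\pi_\lambda$ with $\pi_\lambda(\mathcal Z_\theta)\ge1-6\gamma/\theta$ whose moment vectors $Y_\lambda$ satisfy*
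$${\rm TV}(Y_\lambda,Y_{\lambda'})\le\Psi_m(hd/m)+14\sqrt{\gamma/\theta}+4C_0h\sqrt{k/\gamma},\qquad h=|\log(\lambda'/\lambda)|.$$

*Proof.* **Step 1: The distributions.** Put $m_0=\lfloor\theta m/2\rfloor\ge\theta m/4$, $r=m-m_0$ and $\ell=m+\lceil\gamma m\rceil$. Let $t_i=s_i$ for $i\le r$, and $t_i=0$ for $r<i\le\ell$. Define
$$\rho_i(\lambda)=c(\lambda)\,\frac{1+\bar\lambda t_i}{1+\lambda t_i},$$
where $c(\lambda)$ is chosen so that $\sum_{i\le\ell}\rho_i(\lambda)=m$. Then
$$\frac{d\log c}{d\log\lambda}=\frac1m\sum_i\rho_i\frac{\lambda t_i}{1+\lambda t_i}\in[0,1],\qquad \Big|\frac{d\log\rho_i}{d\log\lambda}\Big|\le1.$$
At $\bar\lambda$ we have $1-\rho_i=1-m/\ell\in[\gamma/2,2\gamma]$. On the stated interval, $\rho_i$ changes by at most $e^{\gamma/8}-1\le\gamma/4$. Hence
$$\gamma/4\le1-\rho_i\le3\gamma,\qquad |\rho_i(\lambda)-\rho_i(\lambda')|\le h,\qquad \Big|\log\frac{c(\lambda')}{c(\lambda)}\Big|\le\frac{hd}m. \tag{4.7}$$

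Draw independent $\zeta_i\sim{\rm Bernoulli}(\rho_i(\lambda))$ for $i\le\ell$. Let $\pi_\lambda$ be the law of the spectrum $(\zeta_1s_1,\dots,\zeta_rs_r,0,\dots,0)$ of length $m$.

The final $m_0$ zeros affect at most $\theta j/2$ of the first $j$ entries. The random deletions are dominated by independent Bernoulli$(3\gamma)$ variables, whose running averages form a reversed martingale. By Doob's maximal inequality, these averages ever exceed $\theta/2$ with probability at most $6\gamma/\theta$. This proves the bound on $\pi_\lambda(\mathcal Z_\theta)$.

**Step 2: Comparison with an independent sum.** Put
$$\widetilde Y_\lambda=\sum_{i\le\ell}\zeta_i(1+\lambda t_i)g_i^2\,V(t_i).$$
Given $\zeta$, the vectors $Y_\lambda$ and $\widetilde Y_\lambda$ have the same terms for the retained indices $i\le r$. Their remaining parts are $\chi_l^2V(0)$ and $\chi_{l'}^2V(0)$, respectively, where
$$l=m-\sum_{i\le r}\zeta_i\ge m_0,\qquad l'-l=\sum_{i\le\ell}\zeta_i-m.$$
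The last variable has mean zero and variance at most $3\gamma m$. By Lemma 4.4,
$${\rm TV}(Y_\lambda,\widetilde Y_\lambda)\le2\sqrt{3\gamma m/m_0}\le7\sqrt{\gamma/\theta}. \tag{4.8}$$

**Step 3: Comparison of two parameters.** With $a_i=(1+\bar\lambda t_i)V(t_i)$, we have $\widetilde Y_\lambda/c(\lambda)=Z_{\rho(\lambda)}$. Apply Lemma 4.3 with $p=2k+2\le4k$ and with $\gamma/4$ in place of $\gamma$. Together with (4.7) and (4.8), this gives
$${\rm TV}\Big(\frac{c(\lambda')}{c(\lambda)}Y_\lambda,\ Y_{\lambda'}\Big)\le14\sqrt{\gamma/\theta}+4C_0h\sqrt{k/\gamma}.$$
By (2.1), $Y_\lambda$ is the product of $\sum_{i\le m}g_i^2\sim\chi_m^2$ and an independent random vector. Multiplying it by $c(\lambda')/c(\lambda)$ therefore changes its law by at most $\Psi_m(hd/m)$. The triangle inequality completes the proof. ∎

**Proof of Theorem 4.1.** For (a), take $\theta=1/2$ and $\varepsilon=c\min\{k^{-1/2},\sqrt m/d\}$ with $c\le\gamma/16$. Lemmas 2.2, 2.3 and 4.5, with $J=1$ and $h=2\varepsilon$, give
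$$\mathcal P_k\le12\gamma+\frac12\Big(1+c+14\sqrt{2\gamma}+\frac{8C_0c}{\sqrt\gamma}\Big).$$
Choose first $\gamma$ and then $c$ so that the right side is at most $2/3$. Put $m_*=1/\gamma$.

For (b), fix $\gamma\le\theta/6$ and $J$, and take $\varepsilon=z\sqrt{2m}/d$. For large $m$, the points $\lambda_j$ lie in $\Lambda_\eta$ and in the interval of Lemma 4.5. Since $\varepsilon\sqrt k\to0$, the same lemmas give
$$\limsup\mathcal P_k\le\frac{6\gamma}\theta+\frac1{J+1}+2\Phi(z)-1+14\sqrt{\gamma/\theta}.$$
Let $J\to\infty$ and $\gamma\to0$. The lower limit follows from Proposition 2.4 and (4.1). ∎

## 5. Examples

In both examples $\bar\lambda=1$ and $\Lambda=[1/2,1]$. All nonzero singular values in $\mathcal Z_{1/2}$ are simple.

### 5.1. An exponential gap between one run and two

Let $n=\lfloor\sqrt m\rfloor$, and let $s_j=2-j/n$ for $j\le n$ and $s_j=0$ otherwise. Then $d\le\sqrt m$, $d_2\ge n/4$ and $k_0=O(\log m)$.

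By (2.2), one run of $O(\log m)$ steps solves the Tikhonov problem accurately for every $\lambda\in\Lambda$. By Proposition 2.5, two such runs estimate $\lambda$ with error $O_{\mathbb P}(m^{-1/4})$ on $\mathcal Z_{1/2}$. In contrast, Theorem 4.1(a) gives $\mathcal E_k\ge c/\sqrt k$. A single run therefore needs $\Omega(\sqrt m)$ steps to reach the same accuracy.

### 5.2. Power-law spectra

Let $m=n$ and $s_j=mj^{-a}$ with fixed $a>1$. Then $d\asymp d_2\asymp m^{1/a}$. Balancing the two terms in the definition of $k_0$ gives
$$m^{1/(a+2)}-1\le k_0=O\big(m^{1/(a+2)}\log m\big).$$

**Corollary 5.1.** *For large $m$ and $k_0\le k\le m^{1/a}$,*
$$\mathcal E_k(\mathcal Z_{1/2},\Lambda)\asymp\min\{k^{-1/2},\ m^{1/2-1/a}\},$$
*with constants depending only on $a$.*

*Proof.* The lower bound is Theorem 4.1(a). The second term in the minimum matters only for $a<2$, and then Proposition 2.4 attains it. It remains to construct a rule with error $O_{\mathbb P}(k^{-1/2})$.

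Let $l=\lfloor k/6\rfloor$. For $j\le l$, define
$$p_j(t)=\Big(\frac t{s_j}\Big)^k\prod_{i\le2l,\ i\ne j}\frac{s_i-t}{s_i-s_j}.$$
Then $p_j(s_i)=\delta_{ij}$ for $i\le2l$. For $0\le t\le s_{2l}$, we use $t/s_j\le1/2$ and $|1-(i/j)^a|\ge|1-i/j|$ to get
$$|p_j(t)|\le2^{-k}\,\frac{j^{j-1}}{(j-1)!}\cdot\frac{j^{2l-j}}{(2l-j)!}\le2^{-k}e^{2l}\le e^{-k/3}.$$

The matrix $B_kB_k^\top$ differs from the Lanczos matrix of $(K,\bar b)$ of order $k+1$ only in its last diagonal entry. It thus reproduces the moments through degree $2k$. Since $\deg p_j\le2k$, a $k$-step rule can compute
$$\hat w_j=\bar b^\top p_j(K)\bar b=\beta_1^2\,e_1^\top p_j(B_kB_k^\top)e_1.$$
Let $w_j=(1+\lambda s_j)g_j^2$ if $s_j$ is retained, and $w_j=0$ otherwise. Because $\mathbb E\beta_1^2=O(m)$ and $k\ge15\log m$ for large $m$,
$$\max_{j\le l}|\hat w_j-w_j|\le e^{-k/3}\beta_1^2=O_{\mathbb P}(m^{-4}).$$

All retained $w_j$ exceed $2m^{-3}$ with probability $1-O(m^{-1/2})$. With probability tending to one, the set $I=\{j\le l:\hat w_j>m^{-3}\}$ is therefore exactly the set of retained indices $j\le l$, and $|I|\ge l/2$. Take
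$$\hat\lambda=\Big(\frac1{|I|}\sum_{j\in I}\frac{\hat w_j-1}{s_j}\Big)_+,$$
with $\hat\lambda=1$ if $I$ is empty. For retained $j\le l$, the variables $(w_j-1)/s_j$ are independent with mean $\lambda$. Their variances are at most $8$, because $s_j\ge1$. Hence $\hat\lambda-\lambda=O_{\mathbb P}(k^{-1/2})$, uniformly over the family. ∎

Thus a single run needs order $m^{1/a}$ steps to reach the Cramér–Rao order $m^{-1/(2a)}$ on this family. Two runs reach it in $O(m^{1/(a+2)}\log m)$ steps.

## 6. Conclusion

We have bounded the accuracy of every estimate of the prior variance that can be formed from the gen-GKB run underlying PNT. When $d/\sqrt m\to\infty$, replacing the discrepancy equation by the $\chi^2$ equation removes a bias of at least a factor two. On the families of Section 3, it also gives the best possible asymptotic error, and when $d=O(\sqrt m)$ no choice of equation gives consistency. Separated singular values do not remove the obstruction, although they allow an error of order $k^{-1/2}$ for the power-law spectra of Section 5.2.

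These are worst-case statements in exact arithmetic. They do not restrict methods that know the spectrum of the forward matrix or apply it to further vectors. We have not determined the best constant in the $k^{-1/2}$ regime, nor the minimax rate for $k<k_0$.
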